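\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\var}{\operatorname{var}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}
\newcommand{\done}{\qquad$\blacksquare$\medskip}

\begin{document}

\title{\textbf{Asymptotic Validity of the Cluster Jackknife\\ for Estimators of Bounded Degree}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study scalar estimators which, like their delete-one-cluster versions, are ratios of sums of terms that each involve a bounded number of independent clusters. Suppose that the full-sample denominator converges after scaling, that the estimator is asymptotically normal, and that the largest effect of a single cluster is negligible. We show that jackknife confidence intervals then have at least their nominal asymptotic coverage. They may be conservative. No further condition is placed on moments, cluster sizes, leverage, or the number of nonrandom controls. The result applies to least squares and 2SLS with arbitrary fixed effects, and to multiway and dyadic dependence generated by independent shocks. For two-way fixed effects regressions with a nonrandom regressor, under moment and regularity conditions, we also give a sharp condition on the shape of the panel for consistency of the conventional clustered variance estimator.
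\end{abstract}

\section{Introduction}

Empirical work in economics routinely pairs clustered standard errors with large numbers of fixed effects. The supporting theory is built one estimator at a time, in two steps: a central limit theorem (CLT), and then a proof that the variance estimator is adequate. Hansen and Lee (2019) carry out both steps for a fixed number of parameters. They count the second among the hardest parts of their analysis, and they set aside panels with time effects, because partialling out those effects links the clusters. Later work admits many controls at the price of conditions on leverage and design. This paper shows that, for the jackknife and a broad class of estimators, the second step follows from the first.

A statistic has \emph{degree} at most $D$ if it is a sum of terms that each involve at most $D$ clusters. We consider an estimator and delete-one-cluster estimators that are ratios of statistics of bounded degree, where the full-sample denominator converges after scaling. Suppose that the estimator is asymptotically normal with scale $\sigma_n$, and that the largest effect of any one cluster is $o_p(\sigma_n)$. Our main theorem states that the jackknife variance is then at least $(1-o_p(1))\sigma_n^2$. The estimator need not be asymptotically linear. Its moments need not exist, and the delete-one estimators need not be consistent or close to it.

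There are three consequences. First, for every estimator that is linear in the outcomes with nonrandom weights, the Lindeberg condition alone justifies the jackknife. Second, for least squares and 2SLS with nonrandom instruments whose residualized values are bounded, conditions of the Hansen--Lee type justify the jackknife with any nonrandom controls, including any number of non-nested fixed effects. Third, the main theorem carries over to multiway and dyadic data generated by independent shocks, with no exchangeability assumption.

The conventional clustered variance estimator has no such property. In a two-way fixed effects regression, under the regularity conditions of Section \ref{twfe}, it is consistent if the longest unit history is small relative to the smallest cross-section. When this ratio does not vanish there are panels in which it undercovers.

The main result has limits. It gives valid coverage and not, in general, exact coverage. It concerns one parameter at a time, and we show that its matrix analogue is false. It does not cover estimators such as the probit MLE, which are not ratios of bounded degree.

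The technical difficulty is to pass from a statement about expectations to a statement about the realized sample. By the inequality of Efron and Stein (1981), the jackknife variance of a square-integrable statistic is never biased downward. That does not protect coverage, as the sample median shows (Efron, 1982). We close the gap with two arguments. The first shows that delete-one estimators of bounded degree cannot systematically cancel the contributions of the deleted clusters. The second shows that a normal limit forces the sum of the squared contributions to concentrate. Both are carried out conditionally on finitely many copies of each cluster, which removes the need for moments.

Jackknife variance estimators for clustered regression are studied by Bell and McCaffrey (2002) and MacKinnon, Nielsen and Webb (2023). Two results are closest to ours. Hansen (2022) proves that the cluster jackknife in linear regression is never downward biased, and bounds its coverage by a Cauchy probability when the errors are normal. Cattaneo, Jansson and Newey (2018) find that the jackknife is asymptotically conservative with many covariates, under moment and leverage conditions; see also El Karoui and Purdom (2018).

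A related literature aims at exact inference with many controls under restrictions on the design. It includes Kline, Saggio and S{\o}lvsten (2020), Verdier (2020), Anatolyev and Ng (2026), and Koles\'ar, Min, Wang and Zhang (2026), who also provide a conservative variance estimator for quadratic forms. Where their conditions hold, these methods can give shorter intervals than ours. For particular nonlinear statistics the jackknife is analyzed by Arvesen (1969), Lin, Lunde and Sarkar (2020), and Matsushita and Otsu (2021).

Our concentration argument extends a known link between normal limits and stable sums of squares. For sums this is Raikov's theorem. For a single Wiener chaos it is due to Nualart and Ortiz-Latorre (2008), and for degenerate U-statistics with fourth moments see de Jong (1990) and D\"obler and Peccati (2017). We also use the sensitivity bound for polynomial threshold functions of Diakonikolas, Raghavendra, Servedio and Tan (2014) and Harsha, Klivans and Meka (2014).

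Section \ref{sampling} defines the class of estimators. Section \ref{main} states the main theorem and Section \ref{examples} examines its assumptions. Sections \ref{reg}--\ref{multi} treat regression and 2SLS, two-way fixed effects, and multiway clustering. All proofs are in the Appendix.

\section{Cluster Sampling and the Jackknife}\label{sampling}

The sample consists of mutually independent clusters $\xi_1,\dots,\xi_G$. Cluster $g$ contains $n_g$ observations, whose joint distribution is arbitrary, and $n=\sum_g n_g$. The number of clusters, their distributions and all statistics may change with $n$. Limits are taken as $n\to\infty$.

A real statistic has \emph{degree at most $D$} if it can be written as
\[
\sum_{S\subset\{1,\dots,G\},\ |S|\le D} f_S\big((\xi_g)_{g\in S}\big)
\]
for measurable real functions $f_S$. A sample mean has degree one. So does a sum of squared cluster totals. A bilinear form $u'Mv$ in two data vectors has degree two for every nonrandom $n\times n$ matrix $M$. Degrees add under multiplication.

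Let $\wh\theta$ be a scalar estimator and let $\wh\theta_{(g)}$ be an estimator computed without cluster $g$.

\begin{assumption}\label{A1}
For a fixed $D<\infty$, $\wh\theta=A/B$ and $\wh\theta_{(g)}=A_g/B_g$, where $A$, $B$, $A_g$ and $B_g$ have degree at most $D$, and $A_g$ and $B_g$ do not depend on $\xi_g$. For some nonzero constants $b_n$, $B/b_n\pto1$.
\end{assumption}

By Cramer's rule, least squares, 2SLS and two-step linear GMM have this ratio form when the number of random regressors and instruments is fixed. Nonrandom controls enter only through matrices such as $M$, so their number does not affect $D$. The convergence of $B$ plays the role of the usual rank condition. Nothing is assumed about the behavior of the $B_g$.

The jackknife variance estimator is
\begin{equation}\label{jack}
\wh V=\sum_{g=1}^G\big(\wh\theta-\wh\theta_{(g)}\big)^2 .
\end{equation}
It is centered at the full-sample estimator, as in Hansen (2022). We set $\wh V=\infty$ if a denominator vanishes.

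Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The letters $c$ and $C$ stand for positive constants whose values can change from line to line.

\section{Validity of the Jackknife}\label{main}

\begin{assumption}\label{A2}
For some constants $\theta_n$ and $\sigma_n>0$,
\begin{equation}\label{normal}
\sigma_n^{-1}(\wh\theta-\theta_n)\dto N(0,1)
\end{equation}
and
\begin{equation}\label{negl}
\sigma_n^{-1}\max_{g\le G}|\wh\theta-t_g|\pto0 ,
\end{equation}
where each $t_g$ is some function of $(\xi_h)_{h\ne g}$ and, possibly, of auxiliary random variables independent of the sample.
\end{assumption}

\begin{theorem}\label{T1}
(Jackknife validity). Under Assumptions \ref{A1} and \ref{A2}, for every $\varepsilon\in(0,1)$,
\begin{equation}\label{lower}
P\big(\wh V\le(1-\varepsilon)\sigma_n^2\big)\to0 .
\end{equation}
Consequently, for every $z>0$,
\begin{equation}\label{cover}
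\liminf_{n\to\infty}P\big(|\wh\theta-\theta_n|\le z\wh V^{1/2}\big)\ge2\Phi(z)-1 .
\end{equation}
\end{theorem}

The rate $\sigma_n$ is unrestricted and is not used to compute the interval. Since the theorem allows triangular arrays, it holds uniformly over any class of designs and distributions in which the assumptions hold along every sequence.

Condition (\ref{negl}) says that no single cluster matters. The $t_g$ are only a device for checking this. They may be infeasible, and they need not equal $\wh\theta_{(g)}$. One choice is the estimator recomputed with $\xi_g$ replaced by an independent copy. The distinction matters with many controls, where deleting a cluster can move the estimate far more than redrawing it does.

The familiar route to (\ref{normal}) also delivers (\ref{negl}).

\begin{corollary}\label{C1}
Suppose that Assumption \ref{A1} holds and $\sigma_n^{-1}(\wh\theta-\theta_n)=\sum_g\zeta_g+o_p(1)$, where $\zeta_g$ is a function of $\xi_g$, $E\zeta_g=0$, $\sum_gE\zeta_g^2=1$, and
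\begin{equation}\label{lind}
\sum_{g=1}^GE\big(\zeta_g^2\,1(|\zeta_g|>\varepsilon)\big)\to0\quad\text{for all }\varepsilon>0 .
\end{equation}
Then (\ref{lower}) and (\ref{cover}) hold.
\end{corollary}

Suppose that $\wh\theta$ and the $\wh\theta_{(g)}$ are linear in the outcomes with nonrandom weights. Then Assumption \ref{A1} holds with $D=1$ and unit denominators. Conditionally on the covariates, this covers weighted least squares with any generalized inverse, ridge and local polynomial regression with tuning that does not use the outcomes, and matching on covariates. The Lindeberg condition is then sufficient for coverage of $\theta_n=E\wh\theta$. No model for the mean of the outcomes is needed.

For linear estimators even finite variances can be dropped. Write $\wh\theta-\theta_n=\sum_g\zeta_g$. Li, Liu, Shao, Shi and Xu (2026, Theorem 2.1) show that if $\sum_g\zeta_g/(\sum_g\zeta_g^2)^{1/2}\dto N(0,1)$, then there are constants $\sigma_n$ with $\sum_g\zeta_g^2/\sigma_n^2\pto1$ and $\max_g|\zeta_g|/\sigma_n\pto0$. This gives Assumption \ref{A2}. Hence the jackknife is valid whenever the infeasible t-ratio based on the true errors is asymptotically standard normal.

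Theorem \ref{T1} also applies when terms of second or higher order contribute to the normal limit. This happens with many instruments, with variance components and in sparse networks. Once Assumption \ref{A2} is verified for such an estimator, no separate analysis of (\ref{jack}) is needed.

\section{The Role of the Assumptions}\label{examples}

The first three examples show that bounded degree, negligibility and normality cannot be dropped. Each cluster is a single observation, and the intervals use $z=1.96$.

\medskip\noindent\textbf{Example 1} (unbounded degree). Let the $\xi_g$ be independent random signs, let $\wh\theta$ be their mean, and let
\[
\wh\theta_{(g)}=\frac1G\Big(\sum_{h\ne g}\xi_h+\prod_{h\ne g}\xi_h\Big).
\]
Assumption \ref{A2} holds and $E\wh V=2\var(\wh\theta)$. Yet $\wh V=0$ whenever $\prod_g\xi_g=1$, which has probability $1/2$. This is the parity strategy from hat-guessing puzzles.

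\medskip\noindent\textbf{Example 2} (one treated cluster). Let $y_1\sim N(2,1)$ and $y_g\sim N(0,1)$ for $g>1$. Regress $y_g$ on an intercept and a dummy for $g=1$, and let $\wh\theta$ be the coefficient on the dummy. It is exactly normal, but (\ref{negl}) fails. Minimum-norm least squares gives $\wh\theta_{(1)}=0$, so $\wh V=\wh\theta^2+o_p(1)$. The limiting coverage is about $0.91$.

\medskip\noindent\textbf{Example 3} (a non-normal limit). Let the $\xi_g$ be i.i.d.\ $N(0,1)$, and estimate their squared mean by $\wh\theta=\sum_{g\ne h}\xi_g\xi_h/(G(G-1))$. Assumption \ref{A1} holds, as does (\ref{negl}) with $\sigma_n=1/G$. The t-ratio converges to $(Z^2-1)/(2|Z|)$ with $Z\sim N(0,1)$, and the limiting coverage is about $0.81$.

\medskip The last example concerns the form of the conclusion.

\medskip\noindent\textbf{Example 4} (one residual degree of freedom). Let $G$ be even, $w=(1,-1,\dots,1,-1)'$, and let the $y_g$ be i.i.d.\ $N(\theta,1)$. Regress $y$ on an intercept and $G-2$ controls spanning the orthogonal complement of $w$ and the constant. The estimated intercept is the sample mean, and $\wh\theta-\wh\theta_{(g)}=w_g(w'y)/G$. Thus $\wh V\sim\chi^2_1$ while $\sigma_n^2=1/G$. Theorem \ref{T1} applies, but $\wh V$ does not concentrate and is very conservative.

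If two outcomes are regressed on this design, the jackknife covariance matrix of the two intercepts has rank one. So (\ref{lower}) has no general matrix analogue. Joint inference on a fixed number of parameters remains available through Bonferroni's inequality.

\section{Linear Regression and Two-Stage Least Squares}\label{reg}

Stack the observations in the model
\[
y=X\beta+W\gamma+e ,
\]
where $X$ is $n\times k$, and let $Z$ be an $n\times l$ matrix of instruments. The dimensions $k\le l$ are fixed. The instruments $Z$ and the controls $W$ are nonrandom, or have been conditioned on. The blocks $(y_g,X_g)$ are independent across clusters. The matrix $W$ is arbitrary, and its number of columns may be of the same order as $n$. Least squares is the case $X=Z$.

Let $H$ be the projection onto the columns of $W$. Put $M=I-H$, $\wt Z=MZ$, and
\[
\Sigma_n=\frac1n\wt Z'\wt Z,\qquad \wh Q=\frac1n\wt Z'X,\qquad Q_n=E\wh Q,\qquad \Omega_n=\frac1n\var(\wt Z'e).
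\]
The 2SLS estimator is
\[
\wh\beta=(\wh Q'\Sigma_n^{-1}\wh Q)^{-1}\wh Q'\Sigma_n^{-1}\wt Z'y/n .
\]
The estimator $\wh\beta_{(g)}$ repeats the whole calculation, including the partialling out, without cluster $g$. Any generalized inverse may be used for a nonrandom matrix that becomes singular.

\begin{assumption}\label{A3}
For some $2\le r<\infty$:
\begin{enumerate}
\item $n^{-1}(\sum_gn_g^r)^{2/r}\le C$ and $\max_gn_g^2/n\to0$;
\item $E(\wt Z'e)=0$, the variables $|e_i-Ee_i|^r$ are uniformly integrable, and the entries of $X$ have uniformly bounded variances;
\item the entries of $\wt Z$ and $Q_n$ are uniformly bounded, and the smallest singular values of $\Sigma_n$, $Q_n$ and $\Omega_n$ are bounded away from zero.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{T2}
Under Assumption \ref{A3}, for any nonzero nonrandom vectors $a_n\in\mathbb R^k$, the conclusions of Theorem \ref{T1} hold for $\wh\theta=a_n'\wh\beta$, $\wh\theta_{(g)}=a_n'\wh\beta_{(g)}$ and $\theta_n=a_n'\beta$, with
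\[
\sigma_n^2=n^{-1}v_n'\Omega_nv_n,\qquad v_n=\Sigma_n^{-1}Q_n(Q_n'\Sigma_n^{-1}Q_n)^{-1}a_n .
\]
\end{theorem}

Part 1 of Assumption \ref{A3} is the cluster size condition of Hansen and Lee (2019, Assumption 2). The controls enter the assumption only through the residualized instruments. In particular, leverages may equal one, and the graph formed by several sets of fixed effects need not be connected. Orthogonality is required only in the aggregate, so the cluster scores may have nonzero means, as they do under heterogeneous treatment effects.

Unlike Hansen and Lee, we have conditioned on the instruments. If $Z$ is random, the score $Z'Me$ has degree two. Theorem \ref{T1} still applies under a rank condition, but Assumption \ref{A2} must then be checked with a CLT for quadratic forms.

\section{Two-Way Fixed Effects}\label{twfe}

Now let $W$ consist of unit and period dummies. The units are the clusters, and each is observed at most once per period. The pattern of observation is otherwise arbitrary. Let $X=Z=x$ be a single nonrandom regressor and put $\wt x=Mx$. With $\wh e$ the least squares residuals, the conventional variance estimator is
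\[
\wh V_c=\|\wt x\|^{-4}\sum_{g=1}^G(\wt x_g'\wh e_g)^2 ,
\]
and its target is $\sigma_n^2=n\Omega_n/\|\wt x\|^4$.

Let $m=\max_gn_g$ be the longest history, and let $d$ be the smallest number of units observed in a period. Let $H^\circ$ be the hat matrix of the regression after unit means have been removed, with diagonal blocks $H^\circ_{gg}$.

\begin{theorem}\label{T3}
Consider panels that satisfy Assumption \ref{A3}, $Ee=0$, and $m\le Cn/G$.
\begin{enumerate}
\item If $m/d\to0$, then $\wh V_c/\sigma_n^2\pto1$. If also $\max_g\|H^\circ_{gg}\|\le1-c$, then $\wh V/\sigma_n^2\pto1$.
\item For any sequences of positive even integers $m$ and $d$ with $m/d\ge\kappa>0$, there is a sequence of such panels for which
\[
\frac{\wh V_c}{\sigma_n^2}\le\frac{2+\kappa}{2+2\kappa}+o_p(1).
\]
The conventional interval then undercovers asymptotically.
\end{enumerate}
\end{theorem}

In a balanced panel with $T$ periods, $m/d=T/G=\max_gn_g^2/n$. So the Hansen--Lee size condition is already enough to accommodate time effects there. In an unbalanced panel it is not enough, and $m/d\to0$ is the additional requirement. Part 1 needs no lower bound on how well the panel is connected. By Theorem \ref{T2}, the jackknife is valid in both parts.

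\section{Multiway and Dyadic Clustering}\label{multi}

Theorem \ref{T1} does not require the $\xi_g$ to be observed. This allows overlapping groups.

Suppose that the data are arranged in cells. Cell $i$ belongs to a nonempty set $\mathcal G_i\subset\{1,\dots,G\}$ of groups, with $|\mathcal G_i|\le C$. Its data are
\begin{equation}\label{shocks}
Y_i=\varphi_i\big(\eta_i,(U_g)_{g\in\mathcal G_i}\big),
\end{equation}
where the shocks $\eta_i$ and $U_g$ are mutually independent and the measurable functions $\varphi_i$ are arbitrary. Deleting group $g$ means deleting every cell that belongs to it.

\begin{theorem}\label{T4}
Suppose that (\ref{shocks}) holds. Suppose that Assumptions \ref{A1} and \ref{A2} hold with degree counted in cells, and with $A_g$, $B_g$ and $t_g$ using only cells outside group $g$. Then (\ref{lower}) and (\ref{cover}) hold.
\end{theorem}

Under two-way clustering the groups are the rows and the columns, and $\wh V$ is the sum of the two one-way jackknife variances. For dyadic data the groups are the nodes. The analogous sum of conventional estimators is studied for exchangeable arrays by Davezies, D'Haultf{\oe}uille and Guyonvarch (2018). Theorem \ref{T4} allows heterogeneous cells, missing cells and arbitrary nonrandom controls. Normality is a substantive assumption here, since even a sample mean can have a non-normal limit (Menzel, 2021).

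\section{Appendix}

We begin with three lemmas about functions of a vector $\omega$ that is uniformly distributed on $\{1,\dots,K\}^G$. Write $P_*$, $E_*$, $\var_*$ and $\|\cdot\|_p$ for probability, expectation, variance and $L^p$ norm with respect to $\omega$. Degree now refers to the coordinates of $\omega$. Let $E_g$ denote averaging over $\omega_g$, and define
\[
\partial_gf=f-E_gf,\qquad \Gamma(f)=\sum_g(\partial_gf)^2,\qquad s(f)=\max_g\|\partial_gf\|_2 .
\]
The $\partial_g$ are commuting orthogonal projections in $L^2$. We write $f^h$ for $f$ evaluated after $\omega_h$ has been redrawn independently.

If $f$ has degree at most $D$, it has an orthogonal Hoeffding decomposition $f=\sum_{|S|\le D}f_S$ with $\partial_gf=\sum_{S\ni g}f_S$. Hence
\begin{equation}\label{es}
\var_*f\le E_*\Gamma(f)\le D\var_*f,\qquad \|f-f^h\|_2^2=2\|\partial_hf\|_2^2 .
\end{equation}
We use two standard consequences of hypercontractivity (O'Donnell, 2014, Chapters 9--10). For such $f$ and every $1\le p<\infty$,
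\begin{equation}\label{hyper}
\|f\|_p\le C\|f\|_1,\qquad P_*\big(|f|\ge\|f\|_2/2\big)\ge c ,
\end{equation}
where $C$ depends only on $(D,K,p)$ and $c$ depends only on $(D,K)$.

The first lemma is the bound of Diakonikolas et al.\ (2014) and Harsha et al.\ (2014), transferred to our product space. We include their short argument.

\begin{lemma}\label{L1}
If $f$ has degree at most $D$ and $J$ is a set of $N$ coordinates, then
\[
\frac1N\sum_{h\in J}P_*\big(1(f>0)\ne1(f^h>0)\big)\le2N^{-2^{-D}} .
\]
\end{lemma}

\pf{Lemma \ref{L1}} Fix the coordinates outside $J$. For each $h\in J$ draw two independent values of $\omega_h$, and let a random sign $\epsilon_h$ select one of them. Given these draws, $f$ is a multilinear polynomial of degree at most $D$ in $N$ signs, and redrawing $\omega_h$ corresponds to flipping $\epsilon_h$.

Let $\chi=2\cdot1(f>0)-1$. Let $a_D$ be the maximum over such polynomials of
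\[
\sum_hP(\text{flipping }\epsilon_h\text{ changes }\chi).
\]
It suffices to show that $a_D\le2N^{1-2^{-D}}$. Clearly $a_0=0$.

Write $f=q_h+\epsilon_hr_h$, where $q_h$ and $r_h$ do not involve $\epsilon_h$, and put $\chi_h=2\cdot1(r_h>0)-1$. If flipping $\epsilon_h$ changes $\chi$, then $\chi=\epsilon_h\chi_h$. Otherwise $\chi\epsilon_h\chi_h$ averages to zero over $\epsilon_h$. So the displayed sum equals $E(\chi\sum_h\epsilon_h\chi_h)$, and its square is at most
\[
N+\sum_{h\ne j}E(\epsilon_h\epsilon_j\chi_h\chi_j).
\]
For $h\ne j$ let $b_{hj}\in\{-1,0,1\}$ be the coefficient of $\epsilon_j$ in $\chi_h$. Then $E(\epsilon_h\epsilon_j\chi_h\chi_j)=E(b_{hj}b_{jh})\le(Eb_{hj}^2+Eb_{jh}^2)/2$. Now $Eb_{hj}^2$ is the probability that flipping $\epsilon_j$ changes $\chi_h$, and $r_h$ has degree at most $D-1$. Therefore $a_D^2\le N+Na_{D-1}$, and the bound follows by induction. \done

The next lemma rules out the cancellation seen in Example 1.

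\begin{lemma}\label{L2}
Let $f$, $p_g$ and $q_g$ have degree at most $D$, where $p_g$ and $q_g$ do not depend on $\omega_g$. Put $u_g=p_g/q_g$, and let $\mathcal E$ be the event that no $q_g$ vanishes. For every $\delta>0$ there is a constant $C_\delta$, depending only on $(D,K,\delta)$, such that
\[
E_*\Big[1_{\mathcal E}\Big(\Gamma(f)-\sum_g(\partial_gf+u_g)^2\Big)_+\Big]\le\delta\|f\|_2^2+C_\delta\|f\|_2\,s(f).
\]
\end{lemma}

\pf{Lemma \ref{L2}} Put $s_g=\|\partial_gf\|_2$ and $v=\sum_gs_g^2\le D\|f\|_2^2$. Terms with $s_g=0$ can be dropped from the sums.

Fix $L\ge1$. Let $\psi_g$ be the point of $[-Ls_g,Ls_g]$ nearest to $u_g$, and set $\psi_g=-Ls_g$ if $q_g=0$. Then $\psi_g$ does not depend on $\omega_g$. Put $Y_g=\psi_g\partial_gf$.

If $|\partial_gf|\le Ls_g$, then $|\partial_gf+u_g|\ge|\partial_gf+\psi_g|$. Otherwise $|Y_g|\le(\partial_gf)^2$. So on $\mathcal E$, in both cases,
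\[
(\partial_gf+u_g)^2\ge(\partial_gf)^2+2Y_g-3(\partial_gf)^21(|\partial_gf|>Ls_g).
\]
By (\ref{hyper}), $E_*[(\partial_gf)^21(|\partial_gf|>Ls_g)]\le\|\partial_gf\|_4^4/(Ls_g)^2\le Cs_g^2/L^2$. The expectation in the lemma is therefore at most
\begin{equation}\label{split}
2\Big\|\sum_gY_g\Big\|_2+Cv/L^2 .
\end{equation}

Define $c_{gh}=\|\partial_hY_g\|_2/s_g^2$, and note that $c_{gh}\le L$. Since $\partial_gY_g=Y_g$,
\begin{equation}\label{second}
\Big\|\sum_gY_g\Big\|_2^2=\sum_{g,h}E_*\big[(\partial_hY_g)(\partial_gY_h)\big]\le L\sum_{g,h}s_g^2s_h^2c_{gh}.
\end{equation}
We show that for each $g$ only a bounded number of the $c_{gh}$ exceed a given level. By (\ref{es}) and H\"older's inequality,
\begin{equation}\label{product}
\|\partial_hY_g\|_2\le\|Y_g-Y_g^h\|_2\le Ls_g\|\partial_gf-(\partial_gf)^h\|_2+\|\partial_gf\|_4\|\psi_g-\psi_g^h\|_4 .
\end{equation}

Average this over $h$ in a set $J$ of $N$ indices. By (\ref{es}), $\sum_h\|\partial_gf-(\partial_gf)^h\|_2^2\le2Ds_g^2$. So the average of the first term on the right of (\ref{product}) is at most $Ls_g^2(2D/N)^{1/2}$.

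For the second term, note that for $|x|<Ls_g$ the event $\{\psi_g>x\}$ equals $\{q_g(p_g-xq_g)>0\}$, which involves a function of degree at most $2D$. Applying Lemma \ref{L1} and integrating over $x$ gives
\[
\frac1N\sum_{h\in J}E_*|\psi_g-\psi_g^h|\le4Ls_gN^{-2^{-2D}}.
\]
Also $\|\psi_g-\psi_g^h\|_4^4\le(2Ls_g)^3E_*|\psi_g-\psi_g^h|$. Jensen's inequality and (\ref{hyper}) now yield
\[
\frac1N\sum_{h\in J}c_{gh}\le CL\big(N^{-1/2}+N^{-2^{-2D-2}}\big).
\]

Given $\eta>0$, choose $N$ so that the right side is at most $\eta$. Then for each $g$ fewer than $N$ indices $h$ have $c_{gh}>\eta$. Hence (\ref{second}) is at most $Lv(\eta v+NLs(f)^2)$, and (\ref{split}) is at most
\[
\big(2(L\eta)^{1/2}+C/L^2\big)v+2L(Nv)^{1/2}s(f).
\]
Take $L$ large and then $\eta$ small. \done

Let $\nu_p$ be the $L^p$ norm of a standard normal variable, so that $\nu_p\to\infty$ as $p\to\infty$. The last lemma is an inequality of Bernstein--Markov type. The interpolation argument in its proof is familiar from work on decoupling and on polynomials on the cube (Kwapie\'n, 1987; Eskenazis and Ivanisvili, 2020). What matters here is the factor $\nu_p$, together with a leading constant that does not depend on $p$.

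\begin{lemma}\label{L3}
If $f$ has degree at most $D$ and $p\ge4$ is even, then
\[
\nu_p\big\|\Gamma(f)^{1/2}\big\|_p\le c_D\|f\|_p+C\big(\|f\|_2^{p-2}s(f)^2\big)^{1/p},
\]
where $c_D$ depends only on $D$, and $C$ depends only on $(D,K,p)$. Moreover, $s(\Gamma(f))\le C\|f\|_2\,s(f)$.
\end{lemma}

\pf{Lemma \ref{L3}} Fix signs $\epsilon_1,\dots,\epsilon_G$ and define
\[
T_{x,y}f=\prod_g\big(E_g+(x+y\epsilon_g)\partial_g\big)f=\sum_{|S|\le D}f_S\prod_{g\in S}(x+y\epsilon_g).
\]
On the square where $0\le x\pm y\le1$, each operator in the product is a convex combination of $E_g$ and the identity. So $\|T_{x,y}f\|_p\le\|f\|_p$ there.

As a function of $(x,y)$, $T_{x,y}f$ is a polynomial of degree at most $D$. Its derivative in $y$ at $(1,0)$ is $\sum_g\epsilon_g\partial_gf$. By Lagrange interpolation on a fixed grid in the square, this derivative is a linear combination of finitely many values $T_{x,y}f$, with coefficients depending only on $D$. Thus
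\begin{equation}\label{bern}
\Big\|\sum_g\epsilon_g\partial_gf\Big\|_p\le c_D\|f\|_p .
\end{equation}

Now let the signs be independent and uniform, and write $p=2j$. For real numbers $a_g$, every term in the expansion of $E(\sum_g\epsilon_ga_g)^{2j}$ is nonnegative. Keep only the terms in which $j$ distinct indices each appear twice. Since $\nu_p^p=(2j-1)!!$, this gives
\[
E\Big(\sum_g\epsilon_ga_g\Big)^{2j}\ge\nu_p^p\Big[\Big(\sum_ga_g^2\Big)^j-\binom j2\Big(\sum_ga_g^2\Big)^{j-2}\sum_ga_g^4\Big].
\]
Take $a_g=\partial_gf$ and average over $\omega$. By the Cauchy--Schwarz inequality, (\ref{es}) and (\ref{hyper}),
\[
E_*\Big[\Gamma(f)^{j-2}\sum_g(\partial_gf)^4\Big]\le C\|f\|_2^{2j-4}\sum_g\|\partial_gf\|_2^4\le C\|f\|_2^{p-2}s(f)^2 .
\]
Combining this with (\ref{bern}) and taking $p$th roots proves the first claim.

For the second claim, $\Gamma(f)-\Gamma(f)^h$ has degree at most $2D$ in $G+1$ coordinates. By (\ref{hyper}) and the Cauchy--Schwarz inequality,
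\[
\|\partial_h\Gamma(f)\|_2\le C\|\Gamma(f)-\Gamma(f)^h\|_1\le C\big(E_*\Gamma(f)\big)^{1/2}\Big(\sum_g\|\partial_g\partial_hf\|_2^2\Big)^{1/2}.
\]
By (\ref{es}) this is at most $C\|f\|_2\|\partial_hf\|_2$. \done

\pf{Theorem \ref{T1}} Subtract $\theta_n$ from $\wh\theta$, $\wh\theta_{(g)}$ and $t_g$, and divide by $\sigma_n$. This preserves the assumptions. So we may take $\theta_n=0$, $\sigma_n=1$ and, after rescaling $A$ and $B$, $b_n=1$. Then $B\pto1$ and $A=\wh\theta+o_p(1)\dto N(0,1)$.

Fix $K\ge2$. Let $\Xi=(\xi_g^j:g\le G,\ j\le K)$ consist of $K$ independent copies of each cluster. Let $\omega$ be uniform on $\{1,\dots,K\}^G$ and independent of $\Xi$. The vector $(\xi_g^{\omega_g})_{g\le G}$ has the distribution of the sample, so we take it to be the sample. Given $\Xi$, a statistic of degree at most $D$ is a function of $\omega$ of degree at most $D$. The starred quantities and norms are now functions of $\Xi$, and $o_p$ and $O_p$ refer to the joint distribution.

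If $f$ has degree at most $D$ given $\Xi$, then (\ref{hyper}) implies $P(\|f\|_2>2x)\le P(|f|>x)/c$. Hence if $f$ is $O_p(1)$ or $o_p(1)$, the same is true of $\|f\|_p$ for each fixed $p$. In particular,
\begin{equation}\label{norms}
\|A\|_p=O_p(1),\qquad E_*\Gamma(B)\le D\|B-1\|_2^2=o_p(1).
\end{equation}

\emph{Step 1: $s(A)\pto0$.} Let $h$ be the first index that maximizes $\|\partial_hA\|_2$. It depends only on $\Xi$. Let $\omega'$ be $\omega$ with coordinate $h$ redrawn. Then $(\Xi,\omega')$ has the same distribution as $(\Xi,\omega)$, and $t_h$ takes the same value at both. Therefore
\[
|\wh\theta(\omega)-\wh\theta(\omega')|\le\max_g|\wh\theta(\omega)-t_g(\omega)|+\max_g|\wh\theta(\omega')-t_g(\omega')|\pto0 .
\]
It follows that $A-A^h\pto0$. Given $\Xi$, this difference has degree at most $D$ in $G+1$ coordinates. So $\sqrt2\,s(A)=\|A-A^h\|_2\pto0$.

\emph{Step 2: on $\{\wh V\le1\}$, $\Gamma(A)\le\wh V+o_p(1)$.} On this event no denominator vanishes, and $\max_g|\wh\theta_{(g)}|\le|\wh\theta|+1$. We have the identity
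\[
B(\wh\theta-\wh\theta_{(g)})=\partial_gA+u_g-\wh\theta_{(g)}\partial_gB,\qquad u_g=\frac{B_gE_gA-A_gE_gB}{B_g}.
\]
By the triangle inequality and (\ref{norms}),
\[
\Big(\sum_g(\partial_gA+u_g)^2\Big)^{1/2}\le|B|\wh V^{1/2}+(|\wh\theta|+1)\Gamma(B)^{1/2}=\wh V^{1/2}+o_p(1).
\]
The numerator and denominator of $u_g$ have degree at most $2D$ and do not depend on $\omega_g$. Apply Lemma \ref{L2} given $\Xi$, with $\delta$ arbitrarily small. By Step 1 and (\ref{norms}), it shows that $\Gamma(A)\le\sum_g(\partial_gA+u_g)^2+o_p(1)$ on the event. This proves the step.

\emph{Step 3: $\var_*\Gamma(A)\pto0$.} For any $L>0$,
\[
\|A\|_p\le\|\min(|A|,L)\|_p+\|A\|_{2p}^2/L .
\]
Since $A\dto N(0,1)$, we have $\limsup_nE\min(|A|,L)^p\le\nu_p^p$. By Markov's inequality, the first term exceeds $2\nu_p$ with limiting probability at most $2^{-p}$. By (\ref{norms}), the second exceeds $\nu_p$ with arbitrarily small limiting probability when $L$ is large. Thus
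\begin{equation}\label{subg}
\limsup_nP(\|A\|_p>3\nu_p)\le2^{-p}.
\end{equation}

Fix an integer $j\ge2$ and consider the event $\{\|A\|_{4j}\le3\nu_{4j}\}$. On it, Lemma \ref{L3} and Step 1 give
\[
\|\Gamma(A)\|_{2j}=\big\|\Gamma(A)^{1/2}\big\|_{4j}^2\le9c_D^2+o_p(1).
\]
The function $\Gamma(A)$ has degree at most $2D$, and $s(\Gamma(A))\pto0$ by the second claim of Lemma \ref{L3}. Apply the first claim again, now to $\Gamma(A)$ with $p=2j$. Together with (\ref{es}) it gives
\[
\big(\var_*\Gamma(A)\big)^{1/2}\le\big\|\Gamma(\Gamma(A))^{1/2}\big\|_{2j}\le\frac{9c_{2D}c_D^2}{\nu_{2j}}+o_p(1).
\]
By (\ref{subg}), the event fails with limiting probability at most $2^{-4j}$. Since $j$ is arbitrary and $\nu_{2j}\to\infty$, the step follows. Using (\ref{es}) once more,
\begin{equation}\label{conc}
\Gamma(A)=E_*\Gamma(A)+o_p(1)\ge\var_*A-o_p(1).
\end{equation}

\emph{Step 4: the conditional variance is nearly one or larger.} Fix $\varepsilon\in(0,1)$. Let $\phi(x)=\max(-L,\min(x,L))$, with $L$ so large that $\var\phi(Z)\ge1-\varepsilon/4$ for $Z\sim N(0,1)$. Since $\phi$ is a contraction, $\var_*A\ge\var_*\phi(A)$.

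For $j=1,\dots,K$, add $j$ modulo $K$ to every coordinate of $\omega$, and let $A^{[j]}$ be the resulting value of $A$. These shifts use disjoint copies of the clusters, so $A^{[1]},\dots,A^{[K]}$ are unconditionally i.i.d. For $i=1,2$,
\[
E_*\phi(A)^i=E\Big[\frac1K\sum_{j=1}^K\phi(A^{[j]})^i\ \Big|\ \Xi\Big].
\]
This variable has variance at most $L^{2i}/K$, and its mean converges to $E\phi(Z)^i$. By Chebyshev's inequality,
\begin{equation}\label{condvar}
\limsup_nP(\var_*A\le1-\varepsilon/2)\le C_\varepsilon/K ,
\end{equation}
where $C_\varepsilon$ depends only on $\varepsilon$.

On the event $\{\wh V\le1-\varepsilon\}$, Step 2 and (\ref{conc}) give $\var_*A\le1-\varepsilon+o_p(1)$. By (\ref{condvar}), $\limsup_nP(\wh V\le1-\varepsilon)\le C_\varepsilon/K$. The left side does not depend on $K$, so it is zero. This proves (\ref{lower}). Finally,
\[
P(|\wh\theta|>z\wh V^{1/2})\le P\big(|\wh\theta|>z(1-\varepsilon)^{1/2}\big)+P(\wh V\le1-\varepsilon).
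\]
Letting $n\to\infty$ and then $\varepsilon\to0$ gives (\ref{cover}). \done

\pf{Corollary \ref{C1}} The Lindeberg CLT gives (\ref{normal}). Condition (\ref{lind}) implies $\max_g|\zeta_g|\pto0$. So (\ref{negl}) holds with $t_g=\theta_n+\sigma_n\sum_{h\ne g}\zeta_h$. \done

\pf{Theorem \ref{T2}} Take $\|a_n\|=1$ and put $m=\max_gn_g$. Each entry of $\wh Q$ has variance at most $C\sum_gn_g^2/n^2\le Cm/n$. So $\wh Q-Q_n=O_p((m/n)^{1/2})$. In the same way $n^{-1/2}\wt Z'e=O_p(m^{1/2})$.

The entries of $\wh Q$ and $\wt Z'y$ have degree one. By Cramer's rule, $a_n'\wh\beta$ is a ratio of statistics of degree at most $2k$, with denominator $B=\det(\wh Q'\Sigma_n^{-1}\wh Q)$. The delete-one estimators have the same form. The constants $b_n=\det(Q_n'\Sigma_n^{-1}Q_n)$ are bounded away from zero, and $B-b_n\pto0$. So Assumption \ref{A1} holds.

The bounds above also give
\[
\sqrt n\,a_n'(\wh\beta-\beta)=n^{-1/2}\sum_{i=1}^nv_n'\wt z_i(e_i-Ee_i)+O_p(m/\sqrt n),
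\]
where $\wt z_i'$ is row $i$ of $\wt Z$. The vectors $v_n$ are bounded. They are also bounded away from zero, because $Q_n'v_n=a_n$. Hence the leading term has variance $v_n'\Omega_nv_n\ge c$, and the remainder is $o_p(1)$.

Hansen and Lee (2019, proof of Theorem 2) establish the following. Suppose that part 1 of Assumption \ref{A3} holds, that the summands have mean zero and uniformly integrable $r$th absolute powers, and that the variance of their total is at least $cn$. Then the standardized cluster sums satisfy (\ref{lind}). These conditions hold here, so Corollary \ref{C1} applies. \done

\pf{Theorem \ref{T3}} When $\wt x_g$ multiplies an $n\times n$ matrix, we extend it by zeros to an $n$-vector. Put $S_g=\wt x_g'e_g$. By Hansen and Lee (2019, Theorem 3), under the conditions quoted in the previous proof, $\sum_gS_g^2/(n\Omega_n)\pto1$.

Since $\wh e=Me-\wt x(\wh\beta-\beta)$,
\begin{equation}\label{resid}
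\wt x_g'\wh e_g=\wt x_g'Me-\|\wt x_g\|^2(\wh\beta-\beta),\qquad \wt x_g'Me=S_g-\wt x_g'He .
\end{equation}
We have $\sum_g\|\wt x_g\|^4(\wh\beta-\beta)^2=O_p(m\Omega_n)=o_p(n\Omega_n)$. So the estimation of $\beta$ can be ignored in $\wh V_c$.

\emph{Part 1.} We first show that
\begin{equation}\label{lever}
\sum_g\wt x_g'H\wt x_g\le Cn/d .
\end{equation}
Let $P_1$ and $P_2$ be the projections onto the unit dummies and the period dummies. A unit appears at most once per period, so $\wt x_g'P_2\wt x_g\le\|\wt x_g\|^2/d$.

The matrix $H-P_2$ projects onto the range of $(I-P_2)P_1$. Let $f_1,\dots,f_G$ be an orthonormal basis of the range of $P_1$ consisting of eigenvectors of $P_1P_2P_1$, with eigenvalues $\rho_j\in[0,1]$. The vectors
\[
w_j=(I-P_2)f_j/(1-\rho_j)^{1/2},\qquad \rho_j<1,
\]
form an orthonormal basis of the range of $H-P_2$. They satisfy $P_1w_j=(1-\rho_j)^{1/2}f_j$, and hence $\|(I-P_1)w_j\|^2=\rho_j$.

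The $\wt x_g$ are mutually orthogonal, with $P_1\wt x_g=0$ and $\|\wt x_g\|^2\le Cm$. Bessel's inequality gives $\sum_g(\wt x_g'w_j)^2\le Cm\rho_j$. No two observations share both a unit and a period, so
\[
\sum_j\rho_j=\operatorname{tr}(P_1P_2)=\sum_i(P_1)_{ii}(P_2)_{ii}\le G/d .
\]
Since $mG\le Cn$, (\ref{lever}) follows.

The matrix $\var(e)$ is block diagonal, and each block has trace at most $Cm$. So $\|\var(e)\|\le Cm$, and (\ref{lever}) gives $E\sum_g(\wt x_g'He)^2\le Cmn/d=o(n)$. By (\ref{resid}) and the triangle inequality, $\wh V_c/\sigma_n^2\pto1$.

For the jackknife, note that $H^\circ=H-P_1+\wt x\wt x'/\|\wt x\|^2$. The least squares deletion formula gives
\[
\|\wt x\|^2(\wh\beta-\wh\beta_{(g)})=\wt x_g'(I-H^\circ_{gg})^{-1}\wh e_g=S_g-\wt x_g'(I-H^\circ_{gg})^{-1}\sum_{h\ne g}H^\circ_{gh}e_h .
\]
Because $\sum_{h\ne g}H^\circ_{gh}H^\circ_{hg}=H^\circ_{gg}(I-H^\circ_{gg})$ and $\|H^\circ_{gg}\|\le1-c$, the last term has second moment at most $Cm\,\wt x_g'H^\circ_{gg}\wt x_g$. By (\ref{lever}), these moments sum to at most $Cm(n/d+m)=o(n)$. Hence $\wh V/\sigma_n^2\pto1$.

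\emph{Part 2.} The panel consists of $J$ independent copies of one block, with disjoint units and periods. We take $J\ge m^2$ and $J\to\infty$.

A block contains two balanced panels, each with $d$ units and $m$ periods of its own. In these panels $x$ is a checkerboard of $\pm1$, and the errors are independent random signs.

The block also contains two bridging units, labeled $1$ and $2$. Both are observed in the same $m/2$ periods of the first panel and the same $m/2$ periods of the second. For unit $1$, $x$ equals $1$ in the former periods and $-1$ in the latter. For unit $2$ the signs are reversed. The errors of these units are $e_g=\epsilon_gx_g$, with independent random signs $\epsilon_1$ and $\epsilon_2$.

Every unit has $m$ observations, and the smallest period has $d$ units. The regressor sums to zero within each unit and each period, so $\wt x=x$. The total score of a block has variance $2dm+2m^2$, so $\Omega_n\ge1$. Assumption \ref{A3} holds with $r=4$.

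Regard $x_1$ and $x_2$ as $n$-vectors. Their sum is orthogonal to all the dummies. Their difference lies in the span of the dummies. To see this, give the periods of the two panels effects $1$ and $-1$, give the units of these panels effects $-1$ and $1$, and give the bridging units effect zero. Hence
\[
Mx_1=Mx_2=(x_1+x_2)/2 .
\]
It follows that $x_1'Me=x_2'Me=m(\epsilon_1+\epsilon_2)/2$. These two terms have second moments that sum to $m^2$.

For each of the other $2d$ units, $x_g'Mx_1=x_g'Mx_2=0$. So $x_g'Me$ does not involve the bridging errors, and its second moment is at most $\|Mx_g\|^2\le m$. A block therefore contributes at most $2dm+m^2$ to $E\sum_g(x_g'Me)^2$.

The $J$ block contributions are i.i.d.\ nonnegative quadratic forms in random signs. By (\ref{hyper}), the variance of each is at most a constant times its squared mean. Chebyshev's inequality gives
\[
\frac{\wh V_c}{\sigma_n^2}\le\frac{2d+m}{2d+2m}+o_p(1)\le\frac{2+\kappa}{2+2\kappa}+o_p(1).
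\]
Since $(\wh\beta-\beta)/\sigma_n\dto N(0,1)$ by the proof of Theorem \ref{T2}, the conventional interval undercovers. \done

\pf{Theorem \ref{T4}} Assign each cell to one of its groups. Let $\xi_g$ consist of $U_g$ and the shocks $\eta_i$ of the cells assigned to $g$. The $\xi_g$ are independent, and $Y_i$ is a function of $(\xi_g)_{g\in\mathcal G_i}$. So a statistic of degree at most $D$ in the cells has degree at most $CD$ in the $\xi_g$. A statistic that uses only cells outside group $g$ does not depend on $\xi_g$. Theorem \ref{T1} therefore applies. \done

\end{document}
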